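# No Fixed Address: The Cost of Reassigning Sensors to a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A field-based forecaster can accommodate a growing sensor network by giving each sensor its own point of a square grid and rebuilding this assignment in every period. Its stability bound then depends on how far the existing sensors move. We determine how small this displacement can be. Suppose that $N$ sensors in the unit square have separation $q$, their positions change by at most $\eta>0$, and at most $k$ sensors are added. On the smallest grid that holds them, the optimal worst-case displacement has order

$$\min\Big\{1,\ \sqrt{\tfrac kN+\tfrac{q+\eta}{Nq^2}}\Big\}.$$

***Even for well-separated layouts, every rule moves some sensor across order $N^{1/4}$ cells under an arbitrarily small perturbation.*** Leaving a constant fraction of the cells empty reduces this to $O(1)$ cells, and we determine the intermediate trade-off up to one logarithm. For the average sensor, least-squares assignment is optimal up to a constant. The main lower bound follows from a Borsuk–Ulam theorem for separated points: every continuous equivariant score has a layout in which order $\min\{N,1/q\}$ points tie for the minimum.

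## 1 Introduction

***Coordinate assignment*** is the first step of the Spatio-Temporal Field Operator (STFO) of Xie et al. (2026). In each period, sensor descriptors are normalized into planar positions, and these positions guide a one-to-one assignment to a square grid. The encoder and decoder see only the assigned grid points. Xie et al. bound the effect of rebuilding the assignment on a forecast by a multiple of $\delta_\chi$, the largest displacement of an existing sensor. They do not estimate $\delta_\chi$.

***How small can $\delta_\chi$ be if we are free to choose the assignment rule?*** On a line, sorting solves the problem, because small perturbations of separated points leave their ranks unchanged. In the plane, two sensors can exchange places, so every rule has a discontinuity (Dym et al., 2024). This forces a jump of only one cell, which would be harmless on a fine grid.

***The real obstruction lies in the corner of the grid.*** A stable rule must decide, almost continuously, which sensors come nearest to that corner. We show that this decision can be driven to a tie among order $1/q$ sensors. If the grid is nearly full, the tied sensors must all be close to the corner. They also need distinct cells, and this forces a jump of order $q^{-1/2}$ cells. Empty cells let a rule keep the tie away from the corner.

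This leads to three results. ❶ We find the optimal displacement on tight grids, up to absolute constants, jointly in $N$, $k$, $q$ and $\eta$. ❷ We quantify the benefit of empty cells, sharply at both ends of the range and within a logarithm in between. ❸ We find the optimal mean displacement under vanishing perturbations and show that least-squares assignment attains it.

## 2 Problem Formulation

Let $\Omega=[0,1]^2$ and let $|\cdot|$ be the maximum norm. A *layout* is a finite subset of $\Omega$ with pairwise distances at least $q$. Its points are the sensor positions before assignment. We assume

$$N\ge2,\qquad 0<q\le10^{-4}N^{-1/2}.\tag{1}$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, which we have not optimized.

***Grids and rules.*** Let $\Gamma_n$ be the set of centers of the $n^2$ equal square cells of $\Omega$. A *rule* $\chi$ gives an injection $\chi_S:S\to\Gamma_n$ for every layout $S$, where $n$ depends only on the size of $S$. No regularity or geographic fidelity is required. For $N$ sensors we write $n^2=N+v$ and assume $0\le v\le3N$. Grids are *tight* if $n=\lceil\sqrt{\#S}\,\rceil$ for every $S$.

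***Updates and displacement.*** A *$(k,\eta)$-update* consists of a layout $S$ of size $N$, a layout $S'$ of size at most $N+k$, and an injection $\iota:S\to S'$ with $|\iota(s)-s|\le\eta$. Sensor $s$ is displaced by $|\chi_{S'}(\iota s)-\chi_S(s)|$. The maximum over $s$ is $\delta_\chi$.

Let $\Delta(\chi;k,\eta)$ be the supremum of $\delta_\chi$ over updates. Define $\bar\Delta(\chi;k,\eta)$ in the same way using the mean over $s$. The *jump* and *mean jump* are

$$\Delta_0(\chi)=\lim_{\eta\downarrow0}\Delta(\chi;0,\eta),\qquad \bar\Delta_0(\chi)=\lim_{\eta\downarrow0}\bar\Delta(\chi;0,\eta).$$

The answers depend on the number of sensors that fit in a strip of width $q+\eta$, which has order

$$M_\eta=\min\{N,(q+\eta)/q^2\}.$$

We write $M=M_0=\min\{N,1/q\}$. Note that $M\ge\sqrt N$.

## 3 Methodology

### 3.1 Rotating Forest

We index the sensors by the leaves of binary trees with $m$ leaves each. Every internal node carries an angle that turns its two subtrees around each other. A classical parity argument gives angles at which a prescribed score is constant on each tree. However, a freely rotating tree occupies area of order $m^2q^2$. The whole forest therefore fits only if $m\lesssim1/(Nq^2)$, which is a constant for well-separated layouts.

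### 3.2 Selective Rotation

We rotate only the ancestors of the lowest-scoring sensors. All other subtrees remain folded into compact blocks. With at most $m$ sensors selected, the forest needs area $O((N+m^2)q^2)$, so $m$ can have order $1/q$. The selection itself depends on the angles, and a single equivariant equation resolves this circularity. The outcome is a layout with $m$ ties at the minimum (Theorem 1).

### 3.3 Continuous Placement and Rounding

To exploit empty cells, we first give the sensors off-grid positions that depend continuously on the layout. Each position is connected to a unit of area reserved for that sensor. If every cell edge meets at most $J$ of these connections, Hall's theorem rounds the positions to distinct cells with error $O(J)$ cells (Lemma 7). We construct such positions by dilating an optimal transport map (Lemma 8) and by routing through a quadtree (Lemma 9).

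## 4 Results

We answer three questions. Appendix B gives the formal statements and proofs.

- ***RQ1:*** How far must some sensor move on a tight grid?
- ***RQ2:*** How much do empty cells help?
- ***RQ3:*** How far must the average sensor move?

**Table 1.** Optimal jumps. Each entry is both an upper and a lower bound, up to constants.

| | General $q$ | $q\asymp N^{-1/2}$ | $q\le1/N$ |
|---|---|---|---|
| Worst sensor, tight grid | $\sqrt{M/N}$ | $N^{-1/4}$ | $1$ |
| Worst sensor, $v\asymp N$ | $M/N$ | $N^{-1/2}$ | $1$ |
| Average sensor, $0\le v\le3N$ | $M/N$ | $N^{-1/2}$ | $1$ |

### 4.1 Tight Grids (RQ1)

For all $0\le k\le N$ and $\eta>0$, Theorem 2 gives

$$\inf_\chi\Delta(\chi;k,\eta)\asymp\sqrt{(k+M_\eta)/N}.\tag{2}$$

An arbitrarily small perturbation thus costs as much as adding $M$ sensors. The jump can tend to zero exactly when $Nq\to\infty$. It stays bounded away from zero at separation of order $1/N$, the spacing of sensors along roads of bounded total length.

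### 4.2 Empty Cells (RQ2)

With $D=M/\sqrt{N(v+M)}$, Theorem 3 gives

$$D\ \lesssim\ \inf_\chi\Delta_0(\chi)\ \lesssim\ D\min\Big\{\sqrt{1+v/M},\ \sqrt{N/v},\ \log N\Big\}.\tag{3}$$

The bounds match for $v\lesssim M$ and for $v\asymp N$. Empty cells begin to help once they outnumber $M$. A constant fraction of them improves the jump from $\sqrt{M/N}$ to $M/N$.

### 4.3 The Average Sensor (RQ3)

Theorem 4 gives

$$\inf_\chi\bar\Delta_0(\chi)\asymp M/N.\tag{4}$$

Any rule minimizing $\sum_s\|\chi_S(s)-s\|_2^2$ attains this order, without knowing $q$.

### 4.4 Scope

The upper bounds in (2) and (3) can be substituted into the reassignment estimate of Xie et al. The lower bounds limit what that estimate can certify. They do not show that a particular trained forecast jumps.

All bounds are worst-case over layouts, including layouts with coverage gaps, and over perturbations. They apply to rules recomputed from the current positions, and not to rules that remember earlier coordinates. The rule attaining (2) makes no attempt to preserve geography.

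## 5 Conclusion

Rebuilding a sensor-to-grid assignment has an unavoidable cost, and on a tight grid the worst sensor moves by the square root of what the average sensor must. A constant fraction of empty cells removes this gap. In STFO the assignment grid is distinct from the latent grid, so enlarging it adds no parameters. We leave open whether the logarithm in (3) is needed for intermediate $v$.

## References

- H. Adams, F. Frick, M. Harrison, N. Sadovek, M. Superdock. Quantifying discontinuity. arXiv:2511.07636, 2025.
- G. Alberti, L. Ambrosio, P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.*, 1992.
- H. Alpert. Restricting cohomology classes to disk and segment configuration spaces. arXiv:1608.06612, 2016.
- H. Alpert, L. Guth. A family of maps with many small fibers. *J. Topol. Anal.*, 2015.
- P. Blagojević, G. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 2014.
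- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.
- G. Carlier, A. Delalande, Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Found. Comput. Math.*, 2025.
- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- M. Dymond, V. Kaluža, E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *Geom. Funct. Anal.*, 2018.
- R. Freund, M. Todd. A constructive proof of Tucker's combinatorial lemma. *J. Combin. Theory A*, 1981.
- M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.
- M. Hallin, E. del Barrio, J. Cuesta-Albertos, C. Matrán. Distribution and quantile functions, ranks and signs in dimension $d$. *Ann. Statist.*, 2021.
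- R. Karasev, A. Hubard, B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geom. Dedicata*, 2014.
- M. Laczkovich. Uniformly spread discrete sets in $\mathbb R^d$. *J. London Math. Soc.*, 1992.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- K. McDonald. ShuffleSnap: strided windowed exact reassignment for point-to-grid layout. arXiv:2612.06808, 2026.
- W. Meulemans, K. Verbeek, J. Wulms. Stability analysis of kinetic orientation-based shape descriptors. arXiv:1903.11445, 2019.
- H.-H. Su, N. Wein. Lower bounds for dynamic distributed task allocation. *ICALP*, 2020.
- S. Tak, A. Cockburn. Enhanced spatial stability with Hilbert and Moore treemaps. *IEEE Trans. Vis. Comput. Graph.*, 2013.
- L. Xie, H. Zhang, J. Zhou, Y. Chen, G. Chen, Y.-A. Huang, H.-S. Wong, Y. Zhang, Z.-A. Huang. More sensors only one field: rethinking continual spatio-temporal forecasting. arXiv:2609.31325, 2026.

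## Appendix A. Related Work

***Point-to-grid assignment.*** Least-squares assignment to a grid underlies transport-based ranks (Hallin et al., 2021) and layout algorithms (McDonald, 2026). Dymond et al. (2018) study the Lipschitz constant of a single assignment, whereas we study how the assignment depends on the layout. Hilbert curves have been used to stabilize treemaps (Tak and Cockburn, 2013), and Lemmas 3 and 6 use that idea. The upper bound in Theorem 4 is an elementary instance of estimates on the singularities of convex functions (Alberti et al., 1992; Carlier et al., 2025).

***Instability of memoryless rules.*** Dym et al. (2024) rule out continuous canonicalization of point clouds. Adams et al. (2025) quantify discontinuity in nonembeddability theorems. Meulemans et al. (2019) give topological obstructions for stateless shape descriptors. Su and Wein (2020) bound how many agents must switch tasks in a memoryless allocation. We know of no earlier sharp bounds for the displacements considered here.

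***Equivariant topology.*** If $m$ is a prime power, every continuous equivariant score on configurations of $m$ planar points has $m$ equal values somewhere (Karasev et al., 2014; Blagojević and Ziegler, 2014). Order $1/q$ separated points can move freely (Alpert, 2016). Together these facts give a tie of order $M$ at an uncontrolled value, and hence a jump of order $M/N$. Theorem 1 places the tie at the minimum over all sensors, which raises the bound to $\sqrt{M/N}$.

Several ingredients are borrowed. Lemma 2 is the parity argument of Gromov (2003) and Karasev et al. (2014). Alpert (2016) packs freely moving clusters of fixed sizes. Activating only the selected coordinates resembles the path-following of Freund and Todd (1981). Lemma 7 adapts the perimeter argument of Laczkovich (1992). The test function in Theorem 4 has small fibers away from a skeleton, an idea found in Alpert and Guth (2015).

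## Appendix B. Full Proofs

### B.1 Conventions

Let $X_{N,q}\subset\Omega^N$ be the compact space of labeled layouts, with the maximum metric. A map from $X_{N,q}$ to $N$-tuples is *equivariant* if it commutes with relabeling. Rules correspond to equivariant maps into $\Gamma_n^N$ with distinct entries. To *park* sensors is to put them at fixed $q$-separated positions in $[3/4,1]^2$. By (1) there is room for this.

The Hilbert curve $H:[0,1]\to\Omega$ preserves measure. It maps the $4^j$ level-$j$ intervals $[a4^{-j},(a+1)4^{-j}]$ onto the dyadic squares of side $2^{-j}$, and consecutive intervals go to squares sharing a side. Hence

$$|H(t)-H(t')|\le4|t-t'|^{1/2}.\tag{5}$$

For every rule and every $\eta>0$,

$$\Delta(\chi;0,\eta)\ge1/n,\qquad\bar\Delta(\chi;0,\eta)\ge1/(Nn).\tag{6}$$

Otherwise the labeled assignment would be locally constant. It would then be constant along a path that exchanges two sensors while the others are parked. By equivariance, those two sensors would share a cell.

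**Lemma 1 (Smoothing).** *Let a finite group act isometrically on a compact metric space $X$ and by linear isometries on a normed space $E$. Let $g:X\to E$ be equivariant, with $\|g(y)-g(y')\|\le\delta$ whenever $y,y'$ are within distance $\eta>0$. Then there is a continuous equivariant $f$, with values in the convex hull of $g(X)$, such that $\|f-g\|\le\delta$ everywhere.*

*Proof.* Take a partition of unity $(\varphi_a)$ subordinate to finitely many $\eta$-balls with centers $y_a$. Then $f_0=\sum_a\varphi_a\,g(y_a)$ is within $\delta$ of $g$. So is $y\mapsto\gamma^{-1}f_0(\gamma y)$ for each group element $\gamma$. Average these maps. ∎

### B.2 Ties at the Minimum

This subsection does not use (1). Let $m$ be a power of two dividing $N$. Identify the labels with the leaves of $N/m$ complete binary trees with $m$ leaves each. Let $V$ be the set of internal nodes, and call the children of $u\in V$ $u^+$ and $u^-$.

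Let $P$ be the product of the automorphism groups of the trees, so $\#P=2^{\#V}$. For $\gamma\in P$, put $\epsilon(\gamma,u)=1$ if $\gamma(u^+)=(\gamma u)^+$, and $\epsilon(\gamma,u)=-1$ otherwise. The formula

$$(\gamma z)_{\gamma u}=\epsilon(\gamma,u)z_u$$

defines actions on $\mathbb T=(S^1)^V$ and on $\mathbb R^V$. The action on $\mathbb T$ is free: if $\gamma\ne1$, a highest node with $\epsilon(\gamma,u)=-1$ is fixed by $\gamma$, so its coordinate changes sign.

We use two equivariant maps into $\mathbb R^V$.

- For $z\in\mathbb T$, let $e(z)_u$ be the second coordinate of $z_u\in S^1\subset\mathbb R^2$. Node $u$ *rests* if $e(z)_u=0$.
- For $w\in\mathbb R^N$, let $d(w)_u$ be the sum of $w$ over the leaves of the subtree at $u^+$, minus the corresponding sum for $u^-$. If $d(w)=0$, then $w$ is constant on each tree.

**Lemma 2 (Parity).** *Every continuous $P$-equivariant map $\mathbb T\to\mathbb R^V$ has a zero.*

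*Proof.* Such maps are sections of a vector bundle of rank $\#V$ over the closed manifold $\mathbb T/P$, which has dimension $\#V$. The map $e$ has $2^{\#V}$ zeros, all transverse, and they form one orbit. So one section has exactly one transverse zero. The mod 2 Euler number is therefore $1$, and every section vanishes somewhere. ∎

**Lemma 3 (Continuous packing).** *For $\sigma\in(0,\infty)^r$, axis-parallel squares of sides $\sigma_a/(8\|\sigma\|_2)$ can be placed in $\Omega$ with disjoint interiors, continuously in $\sigma$.*

*Proof.* Divide $[0,1]$ into consecutive intervals of lengths $\sigma_a^2/\|\sigma\|_2^2$. Let $H_j$ be the piecewise linear path that sends the midpoint of each level-$j$ interval to the center of its square.

Consider one interval $I$ of the division, with length $l$ and midpoint $t$. Choose $j$ with $4^{-j}\le l/4<4^{1-j}$. Then $t$ lies between the midpoints of two consecutive level-$j$ intervals contained in $I$. Their squares form a rectangle $K$, which contains the square of side $2^{-j}$ centered at $H_j(t)$.

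The corresponding two level-$(j+1)$ intervals lie within $\frac32 4^{-j-1}<\frac12 4^{-j}$ of $t$, and so lie inside the first pair. Thus $K$ also contains the square of side $2^{-j-1}$ centered at $H_{j+1}(t)$. By convexity, $K$ contains the square of side $2^{-j-1}>\sqrt l/8$ centered at

$$\theta H_j(t)+(1-\theta)H_{j+1}(t),\qquad\theta=\log_4(4^{j-1}l)\in[0,1).$$

This center is continuous in $(t,l)$, including where $j$ changes. The rectangles belonging to different intervals have disjoint interiors. ∎

Let $\mathbb T_m$ be the set of $z$ for which one can mark at most $m$ leaves so that every non-resting node is an ancestor of a marked leaf. This set is closed and $P$-invariant.

**Lemma 4 (Realizing the forest).** *There is a continuous $P$-equivariant map $\Theta:\mathbb T\to\Omega^N$ such that $\Theta(z)$ has separation at least*

1. *$1/(8\sqrt{Nm})$ for every $z\in\mathbb T$;*
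2. *$1/(100\max\{\sqrt N,m\})$ for every $z\in\mathbb T_m$.*

*Proof.* We build nested boxes, starting with a unit square for each leaf at height $0$. Suppose that $u$ has odd height and its children have boxes of dimensions $\alpha_\pm\times\beta_\pm$. Write $(\xi,\zeta)=z_u/|z_u|$, so that $\max\{|\xi|,|\zeta|\}=1$. Give $u$ a box of dimensions

$$\alpha=\alpha_++\alpha_-,\qquad\beta=\max\{\beta_+,\beta_-\}+|\zeta|\min\{\beta_+,\beta_-\}.$$

Relative to its center, put the center of the box of $u^\pm$ at

$$\pm\tfrac12\big((\alpha-\alpha_\pm)\xi,\ (\beta-\beta_\pm)\zeta\big).$$

Both child boxes lie in the parent. They are separated horizontally if $|\xi|=1$ and vertically if $|\zeta|=1$. At even heights, exchange the two axes. The construction is continuous, and it is unchanged if the children are swapped and $z_u$ is negated.

Let $\sigma_a$ be the longer side of the root box of tree $a$. Scale all boxes by $1/(8\|\sigma\|_2)$ and place the roots by Lemma 3. Let $\Theta(z)$ list the leaf centers. This map is continuous and equivariant, with separation at least $1/(8\|\sigma\|_2)$.

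The longer side of a box is at most the sum of the longer sides of its children. Hence $\sigma_a\le m$, which gives part 1.

Now let $z\in\mathbb T_m$. In a subtree of height $j$ without marked leaves, every node rests, so the longer side of its box is $2^{\lceil j/2\rceil}\le\sqrt2\,2^{j/2}$. An unmarked tree therefore has $\sigma_a^2\le2m$.

A tree with $p\ge1$ marked leaves splits into those leaves and its maximal unmarked subtrees. At most $\min\{p,m2^{-j}\}$ of these subtrees have height $j$, because each has a sibling containing a mark. Summing geometric series on both sides of $2^j=m/p$ gives

$$\sigma_a\le p+\sqrt2\sum_{j\ge0}\min\{p,m2^{-j}\}2^{j/2}\le p+7\sqrt{2pm}\le11\sqrt{pm}.$$

There are at most $m$ marks in total, so $\|\sigma\|_2^2\le2N+121m^2$. This gives part 2. ∎

**Theorem 1 (Ties at the minimum).** *Let $m$ be a power of two dividing $N$, and let $0<q\le1/(100\max\{\sqrt N,m\})$. For every continuous equivariant $f:X_{N,q}\to\mathbb R^N$, there is a layout at which at least $m$ entries of $f$ equal $\min_if_i$.*

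*Proof.* By Lemma 4, $f\circ\Theta$ is defined on $\mathbb T_m$. Extend it by Tietze's theorem and average over $P$ to obtain a continuous equivariant extension $h:\mathbb T\to\mathbb R^N$. Let $h_{(m)}$ be its $m$-th smallest entry, and put

$$w_i=\max\{h_{(m)}-h_i,0\}.$$

The map $w$ is continuous and equivariant, and it always has fewer than $m$ nonzero entries.

For each $t\in(0,1)$, Lemma 2 gives $z_t\in\mathbb T$ with

$$(1-t)\,e(z_t)+t\,d(w(z_t))=0.$$

Mark the leaves where $w(z_t)\ne0$. If $u$ has no marked descendant, then $d(w(z_t))_u=0$, so $u$ rests. Hence $z_t\in\mathbb T_m$.

A limit point as $t\to1$ is a point $z\in\mathbb T_m$ with $d(w(z))=0$. Thus $w(z)$ is constant on each tree. Since it has fewer than $m$ nonzero entries, it vanishes. So the $m$ smallest entries of $h(z)=f(\Theta(z))$ are equal. ∎

The order $1/q$ is optimal, since at most $1+1/q$ sensors can share a first coordinate.

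### B.3 Tight Grids

**Lemma 5 (Corner bound).** *For every rule and every $\eta>0$,*

$$\Delta(\chi;0,\eta)\gtrsim\frac{M_\eta}{\sqrt{N(v+M_\eta)}}.$$

*Proof.* Write $\Delta=\Delta(\chi;0,\eta)$ and $b=\min\{1+\lfloor\eta/q\rfloor,\lfloor\sqrt N\rfloor\}$. Let $m\ge1$ be the largest power of two not exceeding $\min\{N/b^2,1/(200bq)\}$. Then $K=mb^2$ satisfies $M_\eta/800\le K\le M_\eta$. Let $N'$ be the largest multiple of $m$ with $N'b^2\le N$.

For $y\in X_{N',2bq}$, let $S(y)$ consist of the $N'$ blocks

$$y_i/2+q\{0,\dots,b-1\}^2$$

and $N-N'b^2<K$ parked sensors. This is a layout of size $N$. Set $g_i(y)=|\chi_{S(y)}(y_i/2)|$, the distance from the assigned point to the corner $0$.

Exchanging two sensors of one block is a $(0,\eta)$-update. Hence $|\chi_{S(y)}(s)|$ is within $\Delta$ of $g_i(y)$ for every $s$ in block $i$. Lemma 1 gives a continuous equivariant $f$ with $\max_i|f_i-g_i|\le\Delta$.

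Theorem 1 applies to $(N',2bq)$. It gives a point $y$ at which $m$ entries of $f$ equal their minimum $r$. In $S(y)$, every unparked sensor has $|\chi|\ge r-2\Delta$, and at least $K$ of them have $|\chi|\le r+2\Delta$.

The cells with $|\cdot|<r-2\Delta$ form an $a\times a$ square, for some $a\ge0$. Each is empty or holds a parked sensor, so $a^2\le v+K$. The interval $[r-2\Delta,r+2\Delta]$ contains at most $4n\Delta+1$ grid coordinates. Therefore $(a+4n\Delta+1)^2-a^2\ge K$. Using (6),

$$5n\Delta\ge\sqrt{a^2+K}-a\ge\frac K{2\sqrt{v+2K}}.\qquad∎$$

**Lemma 6 (Sorting rule).** *There is a rule with $\Delta(\chi;0,\eta)\lesssim\sqrt{M_\eta/N}$ for all $\eta>0$. On tight grids it satisfies $\Delta(\chi;k,\eta)\lesssim\sqrt{(k+M_\eta)/N}$ for all $0\le k\le N$.*

*Proof.* Consider the matrix that records the fraction of $[r/n^2,(r+1)/n^2]$ sent by $H$ into each cell, for $0\le r<n^2$. It is doubly stochastic, so its support contains a permutation. By (5), the cell centers can therefore be enumerated so that center $r$ is within $5/n$ of $H(r/n^2)$. Sort the sensors lexicographically and send the sensor of rank $r$ to center $r$.

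In an update, two old sensors keep their order if their first coordinates differ by more than $2\eta$. A strip of width $4\eta$ contains at most $(1+4\eta/q)(1+1/q)$ sensors. So the old and new ranks of a sensor satisfy $|r-r'|\le k+8M_\eta$.

If $k=0$, the grid is unchanged. On tight grids, the new side $n'$ satisfies $0\le n'^2-n^2\lesssim k+\sqrt N$. In both cases $|r/n^2-r'/n'^2|\lesssim(k+M_\eta)/N$, and (5) completes the proof. ∎

**Theorem 2 (Optimal reassignment).** *Under (1), relation (2) holds on tight grids for all $0\le k\le N$ and $\eta>0$.*

*Proof.* Lemma 6 gives the upper bound. Since $v\le2\sqrt N\le2M_\eta$, Lemma 5 gives $\Delta(\chi;k,\eta)\gtrsim\sqrt{M_\eta/N}$.

Now take any layout $S'$ of size $N+k$. Form $S$ by deleting the $k$ sensors with the smallest values of $|\chi_{S'}|$. Every remaining sensor has $|\chi_{S'}|\ge(\sqrt{k+1}-\frac12)/n'$. Since $\chi_S$ leaves only $v$ cells empty, one of them has $|\chi_S|\le(\sqrt v+\frac12)/n$. Hence

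$$\sqrt{k/N}\lesssim\Delta(\chi;k,\eta)+\sqrt{M_\eta/N}\lesssim\Delta(\chi;k,\eta).\qquad∎$$

### B.4 Empty Cells

In this subsection we scale the target to $[0,n]^2$, so that cells are unit squares. Jumps are still reported in the original units.

**Lemma 7 (Rounding).** *Let $F:X_{N,q}\to([0,n]^2)^N$ be continuous and equivariant, and let $J\ge1$ be an integer. Suppose that each layout admits connected sets $C_i\subset[0,n]^2$ containing $F_i$, and probability measures $\pi_i$ on $C_i$, such that*

1. *$\sum_i\pi_i$ is at most Lebesgue measure;*
2. *every closed cell edge meets at most $J$ of the sets $C_i$.*

*Then some rule has $\Delta_0\le64J/n$.*

*Proof.* Put $b=8J$. We may assume $b\le n$. Divide each axis into intervals with integer lengths in $[b,2b)$, and call their closed products *blocks*. Allow sensor $i$ to use any cell in a block that contains $F_i$ or touches such a block.

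We verify Hall's condition for a set $A$ of sensors. Let $E$ be the union of the blocks containing some $F_i$ with $i\in A$, and suppose that $p$ other blocks touch $E$. By condition 1, at most $\operatorname{area}(E)$ sensors have $C_i\subset E$. For every other $i\in A$, the connected set $C_i$ meets the boundary of one of those $p$ blocks. Each such boundary has fewer than $8b$ edges. Thus

$$\#A\le\operatorname{area}(E)+8bJp=\operatorname{area}(E)+pb^2,$$

which is at most the number of cells available to $A$.

Choose a matching for each unlabeled layout. Every sensor is then within $4b$ of its $F_i$. Uniform continuity of $F$ bounds the jump by $8b$ cells. ∎

For the next two lemmas, assume $v>0$ and $M=1/q\le N$. Scale and translate the sensors to points $x_i\in[1,M+1]^2$ with separation at least $1$, and put $W=M+2$. The closed unit squares $B_i$ centered at the $x_i$ lie in $(0,W)^2$ and have disjoint interiors.

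We use the following standard facts. Let $\omega$ be a density on an open square, bounded above and away from zero. There is a convex $\phi$, unique up to a constant, whose gradient pushes $\omega$ to Lebesgue measure on a given square of the same mass (Brenier, 1991). It is $C^1$ in the interior (Caffarelli, 1992). Its almost-everywhere Hessian satisfies $\det D^2\phi=\omega$, and every $C^1$ convex function $\psi$ satisfies $\operatorname{area}(\nabla\psi(B))\ge\int_B\det D^2\psi$ for open $B$ (McCann, 1997).

**Lemma 8 (Dilated transport).** *Some rule has $\Delta_0\lesssim M/v$.*

*Proof.* The density $\omega=\sum_i\mathbf 1_{B_i}+v/(2W^2)$ on $(0,W)^2$ has mass $n_0^2=N+v/2$. Let $\nabla\phi$ transport it to $(0,n_0)^2$, and set

$$T(x)=\nabla\phi(x)+\lambda x,\qquad\lambda=\frac{n-n_0}W\in\Big[\frac v{4nW},1\Big].$$

Then $T$ takes values in $[0,n]^2$. Monotonicity of $\nabla\phi$ gives $\|T(x)-T(x')\|_2\ge\lambda\|x-x'\|_2$. Put $F_i=T(x_i)$ and $C_i=T(B_i)$.

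The map $F$ is equivariant. To see that it is continuous, take a convergent sequence of layouts. The densities converge in $L^1$, and the normalized potentials are uniformly Lipschitz. Along any uniformly convergent subsequence the gradients converge almost everywhere, so uniqueness identifies the limit as the potential of the limiting layout. That potential is $C^1$, so by convexity the gradients converge locally uniformly.

The sets $T(\operatorname{int}B_i)$ are disjoint, and each has area at least $\int_{B_i}\det(D^2\phi+\lambda I)\ge1$. Their uniform probability measures satisfy condition 1 of Lemma 7.

Cut a cell edge into $\lceil1/\lambda\rceil$ equal pieces. The preimage of each piece has diameter at most $1$, so it meets $O(1)$ squares $B_i$. Condition 2 therefore holds with $J\lesssim1/\lambda\lesssim nM/v$. ∎

**Lemma 9 (Quadtree routing).** *Some rule has $\Delta_0\lesssim M\log N/\sqrt{Nv}$.*

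*Proof.* ***Anchors.*** Put $\lambda=\sqrt v/W\le1$. The density $\omega=\sum_i\mathbf 1_{B_i}+\lambda^2$ on $[0,W]^2$ has mass $n^2$. Subdivide this square dyadically down to the level $L\lesssim\log N$ at which sides lie in $(1/4,1/2]$.

Using a fixed depth-first order, give the dyadic squares $Q$ nested intervals $I_Q\subset[0,n^2]$ of lengths $\omega(Q)$. Write $\ell_Q$ and $x_Q$ for the side and center of $Q$. Let $\widetilde H(t)=nH(t/n^2)$, which also satisfies (5). Set

$$c_Q=\widetilde H(\min I_Q),\qquad R_Q=\sqrt{\omega(Q)}\in[\lambda\ell_Q,\sqrt2\,\ell_Q].$$

Let $\kappa(x)$ be the sum of the two coordinates of $x$. For $Q$ of level $j$, define

$$\Phi_Q(x)=c_Q+R_Q\big(5(-1)^j,\ \kappa(x-x_Q)/\ell_Q\big).$$

If $B_i$ meets $Q$, then $|\Phi_Q(x_i)-c_Q|\le5R_Q$.

Suppose that $B_i$ meets a square $Q'$ with parent $Q$. The *link* of $(i,Q')$ is the segment from $\Phi_{Q'}(x_i)$ to $\Phi_Q(x_i)$, traversed linearly in time $[0,1]$. Since $|c_Q-c_{Q'}|\le4R_Q$, its length is at most $14R_Q$ and its horizontal extent is at least $R_Q$.

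***Positions.*** Let $\Sigma_j$ be the union of the boundaries of the level-$j$ squares, and put

$$\tau_i=\min_{1\le j\le L}\{j-1+L\operatorname{dist}(B_i,\Sigma_j)\}\in[0,L-1].$$

For $j\le\lceil\tau_i\rceil$, the square $B_i$ lies in the interior of a unique level-$j$ square $Q_j$. Consider the polygonal path that visits $\Phi_{Q_j}(x_i)$ at time $j$, and let $F_i$ be its position at time $\tau_i$. The map $F$ is equivariant. It is continuous because $Q_j$ is locally constant wherever the continuous weight of vertex $j$ is positive.

***Connections.*** Let $C_i$ be the union of

- the links of $(i,Q')$ for all squares $Q'$ of level greater than $\tau_i$ that meet $B_i$;
- the balls of radius $5$ about $c_Q$ for all leaves $Q$ that meet $B_i$.

All these squares descend from $Q_{\lfloor\tau_i\rfloor}$, so $C_i$ is connected. It also contains $F_i$. Condition 1 of Lemma 7 holds for

$$\pi_i=\sum_{Q\text{ leaf}}\frac{\operatorname{area}(B_i\cap Q)}{\omega(Q)}\,\widetilde H_\#(\mathrm{Leb}|_{I_Q}).$$

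If $C_i$ uses the link of a level-$j$ square $Q'$, then $\tau_i<j$. This gives $\operatorname{dist}(B_i,\Sigma_j)<1$, and hence $\operatorname{dist}(x_i,\partial Q')\le2$. By separation, only $O(1+A)$ such sensors have $\kappa(x_i)$ in a given interval of length $A$.

***Congestion.*** Call $Q$ *heavy* if $R_Q\ge1$, and *light* otherwise. The square $Q_{\lfloor\tau_i\rfloor}$ is heavy, and all leaves are light. The part of $C_i$ below a maximal light square $Q'$ lies within $14$ of $\Phi_{Q'}(x_i)$. It therefore suffices to count the used links with heavy parent that pass within $15$ of a given point $z$.

Fix $Q'$ with heavy parent $Q$, and suppose that one of its links does so at time $t$. The horizontal coordinate of these links is independent of the sensor and moves at speed at least $R_Q$. Any other link of $Q'$ passing within $15$ of $z$ therefore does so within time $30/R_Q$ of $t$. So it is within $O(1)$ of $z$ at time $t$.

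At that time, the vertical coordinate is an affine function of $\kappa(x_i)$ with slope at least $\rho/\ell_Q$, where $\rho=(1-t)R_{Q'}+tR_Q$. Hence $Q'$ contributes $O(1+\ell_Q/\rho)=O(\ell_Q/\rho)$ links. Moreover,

$$\lambda\ell_Q/2\le\rho\le R_Q,\qquad|z-c_{Q'}|\le15+19\rho.$$

Now fix a level and a power of two $r$. Consider the contributing squares with $r\le\rho<2r$, and put $r_*=\max\{r,1\}$. Each parent interval $I_Q$ has a subinterval of length $r_*^2$ containing $\min I_{Q'}$. Its image under $\widetilde H$ lies within $O(r_*)$ of $z$. Intervals of one level do not overlap and $\widetilde H$ preserves measure, so there are $O(1)$ such parents.

Summing $O(\ell_Q/r)$ over dyadic $r>\lambda\ell_Q/4$ gives $O(1/\lambda)$ links per level, and $O(L/\lambda)$ in total.

Finally, all $C_i$ lie in $[-5n,6n]^2$. Fold this square onto $[0,n]^2$ by reflections. Folding fixes the measures $\pi_i$, and each cell edge has $O(1)$ preimage edges. Lemma 7 applies with $J\lesssim L/\lambda\lesssim M\log N/\sqrt v$. ∎

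**Theorem 3 (Value of empty cells).** *Under (1), relation (3) holds whenever $n^2=N+v$ with $0\le v\le3N$. Here $\sqrt{N/v}=\infty$ if $v=0$.*

*Proof.* Letting $\eta\downarrow0$ in Lemmas 5 and 6 gives the lower bound $D$ and the upper bound $\sqrt{M/N}=D\sqrt{1+v/M}$. These match if $v\le3M$. Otherwise $M=1/q<N$ and $D\asymp M/\sqrt{Nv}$. Lemmas 8 and 9 then give the remaining two upper bounds. ∎

### B.5 Mean Displacement

**Theorem 4 (Least squares is optimal on average).** *Assume (1) and $N\le n^2\le4N$. Every rule has $\bar\Delta_0\gtrsim M/N$. Every least-squares rule has $\bar\Delta_0\le\min\{1,6/(Nq)\}$.*

*Proof.* ***Lower bound.*** Fix $\eta>0$ and write $\bar\Delta=\bar\Delta(\chi;0,\eta)$. Let $m$ be the largest power of two not exceeding $\min\{N,1/(256Nq^2)\}$, and put $\ell=\sqrt m\asymp M/\sqrt N$. If $\ell<400$, then (1) forces $N<320000$, and (6) suffices. So assume $\ell\ge400$.

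Let $N'\ge N/2$ be the largest multiple of $m$ not exceeding $N$, and use the forest with $N'$ leaves. By Lemma 4(1), $\Theta(z)/2$ together with $N-N'$ parked sensors is a layout for every $z\in\mathbb T$. Let $G_i(z)\in[0,n]^2$ be the assigned points of the moving sensors, in cell units. Since $\Theta$ is uniformly continuous, Lemma 1 gives a continuous equivariant $F$ with

$$\sum_i|F_i-G_i|\le Nn\bar\Delta.$$

Let $\Sigma\subset[0,n]^2$ be the set of points with a coordinate in $\ell\mathbb Z$. Number the components of its complement $p=1,2,\dots$. Set $\psi=0$ on $\Sigma$, and on component $p$ set

$$\psi(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}\,(2np+x^{(1)}),$$

where $x^{(1)}$ is the first coordinate. This function is continuous. Outside the $1$-neighborhood of $\Sigma$, each of its level sets lies in a single vertical segment of length $\ell$.

Apply Lemma 2 to $d((\psi(F_i))_i)$. At a zero, $\psi(F_i)$ is constant on each tree. All $F_i$ therefore lie in a set $Z$ consisting of the $1$-neighborhood of $\Sigma$ and at most $N/\ell^2$ segments of length $\ell$.

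Put $t=\ell/400\ge1$. The number of cell centers within $t$ of $Z$ is at most

$$\frac{4n}\ell\,n(2t+3)+\frac N{\ell^2}(2t+1)(\ell+2t+1)\le\frac{92tN}\ell<\frac N4.$$

The $G_i$ are distinct, so at least $N/4$ of them satisfy $|F_i-G_i|>t$. Hence $\bar\Delta\ge t/(4n)\gtrsim M/N$.

***Upper bound.*** Take updates with $\eta\to0$ whose mean displacements tend to $\bar\Delta_0$. Along a subsequence, both labeled layouts converge to a common layout $S$, and both labeled assignments are constant. These assignments, $(y_s)$ and $(y'_s)$, are optimal for $S$.

By linear programming duality, there are prices $(p_y)_{y\in\Gamma_n}$ such that both $y_s$ and $y_s'$ maximize $\langle s,y\rangle-p_y$. The convex function $\phi(x)=\max_y(\langle x,y\rangle-p_y)$ therefore satisfies

$$\phi(s+u)+\phi(s-u)-2\phi(s)\ge|\langle y_s-y'_s,u\rangle|.$$

Let $A_s(r)$ be the mean of $\phi$ on the Euclidean circle of radius $r$ about $s$. Averaging over $u$ gives $A_s(r)-A_s(0)\ge r\|y_s-y_s'\|_2/\pi$.

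Let $\mu\ge0$ be the distributional Laplacian of $\phi$, and let $U_s(r)$ be the open disk bounded by that circle. The function $A_s$ is convex, and by Green's formula its left derivative is $\mu(U_s(r))/(2\pi r)$. Taking $r=q/2$ gives

$$\mu(U_s(q/2))\ge q\|y_s-y'_s\|_2.$$

These disks are disjoint and lie in $(-1,2)^2$. Both partial derivatives of $\phi$ take values in $[0,1]$, so $\mu((-1,2)^2)\le6$. Therefore $\sum_s|y_s-y'_s|\le6/q$. ∎
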